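# The Number of SOS-Convex Inequalities in Lifts of Convex Sets and Robust Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many SOS-convex inequalities are needed to describe a convex set when auxiliary variables and linear equations are not counted. We show that every compact convex subset of the unit disc is within $\epsilon$ of a projection of a set defined by $O(\log(1/\epsilon))$ convex quadratic inequalities. In the worst case, linear inequalities require a power of $1/\epsilon$, and no fixed degree improves on the order $\log(1/\epsilon)$. The upper bound extends to each fixed dimension for $C^2$ bodies with fixed positive upper and lower curvature bounds. Every convex $N$-gon has an exact description by $O(\log N)$ SOS-convex inequalities, of a degree depending on the polygon, and this order is optimal. Robust linear constraints behave differently. For fixed degree and small $\epsilon$, convex polynomial inequalities cannot improve the order of the Ben-Tal–Nemirovski approximation of the second-order cone, and some robust constraints with two uncertain parameters require $\epsilon^{-1/11}$ of them.

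**Keywords:** SOS-convex polynomials, theorems of the alternative, extended formulations, optimization under data uncertainty

## 1 Introduction

Sets described by finitely many convex polynomial inequalities resemble polyhedra in several ways. Jeyakumar and Li [7] showed that two disjoint sets of this kind can be strongly separated. They deduced a qualification-free theorem of the alternative for SOS-convex systems and applied it to robust programs, including programs whose uncertainty set is given by convex quadratic inequalities. Their certificate has one multiplier for each inequality, however many variables the system has.

This suggests the question studied here: *how many inequalities does a given convex set need, if auxiliary variables are free?* This number counts the multipliers in the certificate. For quadratic inequalities it also bounds the parameter of the logarithmic barrier. It does not measure the total size of the data, and our constructions use many variables.

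For linear inequalities the number is the extension complexity of Yannakakis [12]. Ben-Tal and Nemirovski [1] approximated the second-order cone in $\mathbb R^{n+1}$ with $O(n\log(1/\epsilon))$ linear inequalities, and showed that linear inequalities cannot do better. Regular $N$-gons need only $O(\log N)$ linear inequalities, but generic $N$-gons need at least $\sqrt{2N}$ [4]. Work on nonlinear descriptions includes cone factorizations [6], mixed binary convex quadratic representability [3], and second-order cone representations of smooth, positively curved semialgebraic bodies [10]. We know of no earlier logarithmic bound for arbitrary planar convex sets.

**Contributions.** We first show that $O(\log(1/\epsilon))$ ball constraints approximate *every* compact convex subset of the unit disc. No symmetry, smoothness or algebraic structure is assumed. The same bound holds in fixed dimension under two-sided curvature bounds. When the degree is unrestricted, every polygon and every simple three-dimensional polytope with $N$ facets has an exact SOS-convex description of size $O(\log N)$.

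We then use the theorem of the alternative to obtain matching lower bounds, for planar approximation in each fixed degree and for exact descriptions of polytopes in any degree. These bounds apply to all convex polynomials.

Finally, we consider robust linear constraints. We extend the lower bound of [1] from linear inequalities to convex polynomials of degree $d$, for $\epsilon\le(Cnd^2)^{-5}$. We also show that, in each fixed degree, the logarithmic bound fails for general convex bodies in $\mathbb R^3$.

Section 2 contains the constructions and Section 3 the matching lower bounds. Section 4 treats robust constraints. A counting lemma is proved in the Appendix.

## 2 Lifts with Few SOS-convex Inequalities

In this Section, we construct descriptions of logarithmic size. We write $\mathbb B$ for the Euclidean unit ball. A polynomial is *SOS-convex* if its Hessian equals $FF^T$ for a polynomial matrix $F$. Convex quadratic functions and separable convex polynomials are SOS-convex, and affine substitutions preserve this property.

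**Definition 2.1. (Lifts)** *A lift of a set $K'\subset\mathbb R^n$, of size $m$ and degree $d\ge1$, is a representation*
$$K'=\pi(S),\qquad S=\{z\in\mathbb R^s:h_i(z)\le0,\ i=1,\dots,m\},$$
*where $s$ is arbitrary, $\pi$ is affine, and the $h_i$ are convex polynomials of degree at most $d$. We call $K'$ an $\epsilon$-approximation of $K$ if $K\subset K'+\epsilon\mathbb B$ and $K'\subset K+\epsilon\mathbb B$. The least size of a lift of degree $d$ of an $\epsilon$-approximation of $K$ is denoted by $m_d(K,\epsilon)$.*

Linear equations may be added at no cost, since their solution space can be parametrized. A *ball lift* of size $m$ represents a set as an affine image of an affine section of a product of $m$ Euclidean balls. It is an SOS-convex lift of degree two.

Our constructions use the following observation. The single inequality $\sum_\nu y_\nu^2\le1$ implies all the inequalities $y_\nu\le1$. It is also satisfied by every vector with entries in $[0,1]$ and at most one nonzero entry. We therefore decompose supporting functions into pieces that are constant outside small caps. The passage from such a decomposition to a lift follows [6, 12]. A colouring of separated boundary patches is also used, for linear lifts, in [8].

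**Lemma 2.2. (Hierarchies of caps)** *Let $K\subset\mathbb R^n$ be a convex body, and let finitely many nodes be arranged in levels $0,\dots,T+1$. Each node $\nu$ carries an affine function $a_\nu$, nonnegative on $K$, and a height $c_\nu\ge0$. Its cap is $Z_\nu=\{x\in\partial K:a_\nu(x)<c_\nu\}$. Assume the following.*

(i) *At level $0$, $a_\nu\le c_\nu$ on $K$. At level $T+1$, $c_\nu=0$ and the gradients of the $a_\nu$ span $\mathbb R^n$.*

(ii) *Each node $\nu$ of level $k\ge1$ has a nonempty set of parents $\mu$ of level $k-1$, weights $\omega_{\nu\mu}>0$ and a number $\delta_\nu\ge0$ such that*
$$\sum_\mu\omega_{\nu\mu}a_\mu=a_\nu+\delta_\nu,\qquad \omega_{\nu\mu}c_\mu\ge c_\nu+\delta_\nu\ \text{ for every parent }\mu.$$

(iii) *Let $U_\nu$ be the union of the caps of the parents of $\nu$. The nodes of positive level can be coloured with $m$ colours so that nodes of the same colour have disjoint sets $U_\nu$.*

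*Then there is a set $K'$ with a ball lift of size $m$, using at most one variable per node, such that*
$$K\subset K'\subset\{x:a_\nu(x)\ge0\text{ for all }\nu\text{ of level }T+1\}.$$

*Proof.* Put $\tau_\nu=(a_\nu-c_\nu)_+$. For $\nu$ of positive level, put
$$\gamma_\nu=\sum_\mu\omega_{\nu\mu}c_\mu-c_\nu-\delta_\nu\ge0,\qquad F_\nu=\tau_\nu-\sum_\mu\omega_{\nu\mu}\tau_\mu .$$
We claim that $0\le F_\nu\le\gamma_\nu$ on $\partial K$, and that $F_\nu=\gamma_\nu$ on $\partial K\setminus U_\nu$.

If all $\tau_\mu$ vanish at a point, then $F_\nu\ge0$ there. If some $\tau_{\mu_0}$ is positive, then $\tau_\mu\le a_\mu$ and (ii) give
$$\sum_\mu\omega_{\nu\mu}\tau_\mu\le\sum_\mu\omega_{\nu\mu}a_\mu-\omega_{\nu\mu_0}c_{\mu_0}\le a_\nu-c_\nu\le\tau_\nu .$$
In the other direction,
$$\sum_\mu\omega_{\nu\mu}\tau_\mu\ge\Big(\sum_\mu\omega_{\nu\mu}(a_\mu-c_\mu)\Big)_+=(a_\nu-c_\nu-\gamma_\nu)_+\ge\tau_\nu-\gamma_\nu .$$
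Outside $U_\nu$ we have $a_\mu\ge c_\mu$ for all parents, so both of the last inequalities are equalities. This proves the claim. Thus $F_\nu(x)=\gamma_\nu(1-y_\nu(x))$ on $\partial K$, with $y_\nu(x)\in[0,1]$ and $y_\nu(x)=0$ outside $U_\nu$.

Now take a variable $y_\nu$ for each node of positive level. Define affine functions of $y$ by $\hat\tau_\nu=0$ at level $0$, and
$$\hat\tau_\nu=\sum_\mu\omega_{\nu\mu}\hat\tau_\mu+\gamma_\nu(1-y_\nu)$$
at the other levels. Let $K'$ consist of the points $x$ for which some $y$ satisfies
$$\sum_{\nu\text{ of colour }i}y_\nu^2\le1\quad(1\le i\le m),\qquad a_\nu(x)=\hat\tau_\nu(y)\quad(\nu\text{ of level }T+1).$$
By (i), the equations determine $x$ as an affine function of $y$, so this is a ball lift. The inequalities force $y_\nu\le1$, and hence $\hat\tau_\nu\ge0$ by induction. This gives the second inclusion.

For $x\in\partial K$, the vector $y(x)$ has at most one nonzero entry of each colour, and $\hat\tau_\nu(y(x))=\tau_\nu(x)$ by induction. At the last level $\tau_\nu(x)=a_\nu(x)$. So $\partial K\subset K'$, and $K\subset K'$ by convexity. □

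Near a corner of a planar body, many caps of one level can overlap. The next lemma, proved in the Appendix, bounds the overlap summed over all levels.

**Lemma 2.3. (Total overlap)** *Let $0<\epsilon\le1/2$ and $r_k=4^{-k}$, and let $T$ be the least integer with $r_T\le\epsilon$. Let $g\in C^2[-3,3]$ satisfy $0\le g\le C_0$, $|g'|\le C_0$ and $g''\ge\epsilon/C_0$. Then the number of pairs $(k,t)$ with $1\le k\le T$, $t\in r_k\mathbb Z\cap[-2,2]$ and*
$$g(t)<9r_k\big(g'(t+3r_k)-g'(t-3r_k)\big)$$
*is at most $C\log(1/\epsilon)$, where $C$ depends only on $C_0$.*

**Theorem 2.4. (Planar convex sets)** *There is an absolute constant $C$ with the following property. For every nonempty compact convex set $K\subset\mathbb B\subset\mathbb R^2$ and $0<\epsilon\le1/2$, some set $K'$ with $K\subset K'\subset K+\epsilon\mathbb B$ has a ball lift of size at most $C\log(1/\epsilon)$ in at most $C/\epsilon$ variables.*

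*Proof.* It suffices to obtain accuracy $O(\epsilon)$. The support function of $K$ is a $1$-Lipschitz function of the angle. Average it with a smooth nonnegative kernel supported in $[-\epsilon,\epsilon]$, and add $2\epsilon$. The result $\sigma$ satisfies $\sigma+\sigma''\ge2\epsilon$ and is the support function of a body between $K$ and $K+3\epsilon\mathbb B$. We replace $K$ by this body.

Every nonzero vector is a positive multiple of $\pm(1,t)$ or $\pm(t,1)$ with $|t|\le1$. We describe the nodes for the directions $(1,t)$. The other three families are treated in the same way, with separate colours. Let
$$H(t)=\max_{x\in K}(x_1+tx_2),\qquad a_t(x)=H(t)-x_1-tx_2 .$$
Then $|H'|\le3$ and $H''(t)\ge2\epsilon(1+t^2)^{-3/2}$.

*The nodes.* Take $r_k$ and $T$ as in Lemma 2.3. For $0\le k\le T$, the nodes of level $k$ are the points $t$ of
$$G_k=r_k\mathbb Z\cap[-1-3r_k,\,1+3r_k],$$
with functions $a_t$ and heights
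$$c_k(t)=9r_k\big(H'(t+3r_k)-H'(t-3r_k)\big)>0 .$$
Increase the heights at level $0$ so that they exceed $\max_Ka_t$. Level $T+1$ is a copy of level $T$ with heights zero. Each copy has its original as its only parent, with weight $1$ and $\delta=0$.

Let $k<T$, $r=r_k$ and $t\in G_{k+1}$. With $j=\lfloor t/r\rfloor$, the parents of $t$ are $t^-=(j-1)r$ and $t^+=(j+2)r$. They belong to $G_k$ and lie at distance between $r$ and $2r$ from $t$. Thus $t=\omega^-t^-+\omega^+t^+$ with $\omega^-+\omega^+=1$ and $\omega^\pm\ge1/3$. Put $\Omega=H'(t^+)-H'(t^-)$. Convexity gives
$$0\le\delta:=\omega^-H(t^-)+\omega^+H(t^+)-H(t)\le3r\omega^-\omega^+\Omega\le\tfrac34r\Omega .$$
Moreover, $c_{k+1}(t)\le\frac94r\Omega$ and $c_k(t^\pm)\ge9r\Omega$. Hence conditions (i) and (ii) of Lemma 2.2 hold.

*The colouring.* Each cap is an arc of $\partial K$, possibly all of it. At the point where $a_t=0$ we have $\omega^\pm a_{t^\pm}\le\delta<\omega^\pm c_k(t^\pm)$. So the caps of the two parents meet, and every $U_\nu$ is an arc.

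Fix $x\in\partial K$ and apply Lemma 2.3 to $g(t)=a_t(x)$. It shows that $x$ lies in $O(\log(1/\epsilon))$ caps. A node has at most eight children, so no point lies in more than $\Delta=O(\log(1/\epsilon))$ of the arcs $U_\nu$. Give separate colours to the arcs through one fixed point. The remaining arcs are intervals of a line, covering each point at most $\Delta$ times, and they can be coloured greedily with $\Delta$ colours. Thus (iii) holds with $2\Delta$ colours for each family.

*The accuracy.* Let $K'$ be given by Lemma 2.2, and let $x\in K'$. Then $x_1+tx_2\le H(t)$ on $G_T$. Interpolation gives $x_1+tx_2\le H(t)+O(r_T)$ on $[-1,1]$. The four families together give $x\in K+O(\epsilon)\mathbb B$. The number of nodes is $O(4^T)=O(1/\epsilon)$. □

**Theorem 2.5. (Bodies with curvature bounds)** *Let $n\ge2$, and let $K\subset\mathbb B\subset\mathbb R^n$ be a convex body with $C^2$ boundary and all principal curvatures in $[\rho,1/\rho]$, where $\rho>0$. For $0<\epsilon\le1/2$, some set between $K$ and $K+\epsilon\mathbb B$ has a ball lift of size at most $C(n,\rho)\log(1/\epsilon)$.*

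*Proof.* All constants in this proof depend only on $n$ and $\rho$. We use $2n$ families of directions, a typical one being $(1,t)$ with $t\in\mathbb R^{n-1}$. Define $H$ and $a_t$ as before. The curvature bounds give $\alpha I\preceq\nabla^2H\preceq\beta I$ on $[-4,4]^{n-1}$, with $\alpha>0$.

Now let $r_k=3^{-nk}$, define $G_k$ by the same formula, and take the nodes $G_k^{n-1}$ with heights $\Lambda r_k^2$. Choose parents by applying the preceding rule in each coordinate, with product weights. For a node of level $k+1\le T$, these weights are at least $3^{1-n}$, and $\delta\le2n\beta r_k^2$. Add the last level as before. Conditions (i) and (ii) hold once $\Lambda$ is so large that $\Lambda\ge\max_Ka_t$ at level $0$ and $3^{1-n}\Lambda\ge3^{-2n}\Lambda+2n\beta$.

Suppose that the caps of two nodes $t,t'$ of level $k$ contain the same point $x$. Then
$$0\le a_{(t+t')/2}(x)<\Lambda r_k^2-\tfrac\alpha8\|t-t'\|^2 .$$
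Hence two nodes of one level whose sets $U_\nu$ meet are a bounded number of grid steps apart. Colour each level separately, by the grid coordinates modulo a sufficiently large constant. This uses $O(T)$ colours. Interpolation gives accuracy $O(r_T^2)$, so $T=O(\log(1/\epsilon))$ suffices. □

For exact descriptions of polytopes, we replace the ball by a set that extends far in the negative directions. The binary labelling below is familiar from logarithmic mixed-integer formulations [11], but here all variables are continuous.

**Theorem 2.6. (Exact lifts of polytopes)** *Let $P$ be a full-dimensional polytope whose $N$ facets can be divided into $\chi$ classes of pairwise disjoint facets. Then $P$ has an SOS-convex lift of size at most $2\chi\lceil\log_2N\rceil$, of a degree depending on $P$.*

*Proof.* Let $\ell=\lceil\log_2N\rceil$. Scale the facet inequalities $a_F\ge0$ so that $a_F(v)\ge\ell$ for all vertices $v\notin F$. Let $M$ be the largest value $a_F(v)$. For even $p\ge2$, put
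$$g(y)=(y+M)^p-M^p-pM^{p-1}y .$$
This polynomial is convex and nonnegative, vanishes at $0$, and is strictly increasing on $[0,\infty)$. On $[-M,0]$ it is at most $(p-1)M^p$. Choose $p$ so large that $g(1)\ge N(p-1)M^p$.

Fix a class, and label its facets by distinct binary strings of length $\ell$. Prescribing the value of one bit defines $2\ell$ indexed subsets $I$ of the class. Each facet $F$ belongs to $\ell$ of them, and any other facet is omitted by at least one of these $\ell$ subsets. Impose
$$\sum_{F\in I}g(y_{I,F})\le g(1)\quad\text{for each }I,\qquad a_F(x)=\sum_{I\ni F}(1-y_{I,F})\quad\text{for each }F .$$
The inequalities are separable and convex. They imply $y_{I,F}\le1$, and so $a_F(x)\ge0$.

Conversely, let $x=v$ be a vertex. It lies on at most one facet $F'$ of the class. For each $I\ni F'$, set $y_{I,F'}=1$ and set the other variables of $I$ to zero. Call the remaining subsets free. If there is no such $F'$, all subsets are free. For each $F\not\ni v$, choose one free $I\ni F$ and set $y_{I,F}=\ell-a_F(v)\in[-M,0]$. Set all other variables to zero.

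The equations then hold. The inequalities hold with equality for the subsets containing $F'$, and by the choice of $p$ for the free subsets. Imposing these systems for all $\chi$ classes gives a convex set that contains the vertices of $P$ and is contained in $P$. □

## 3 Lower Bounds from the Theorem of the Alternative

In this Section, we show that the planar bounds cannot be improved. Throughout, $K$ is a compact convex set of diameter at most $2$, and $0<\epsilon\le1/4$. We fix an $\epsilon$-approximation $K'=\pi(S)$ with a lift of size $m$ and degree $d$. A *supporting function* is an affine function $a$ with $\|\nabla a\|=1$ and $\min_Ka=0$.

We use the following result. *If $f_0,\dots,f_m$ are convex polynomials and the system $f_i\le0$ has no solution, then some convex combination of the $f_i$ is positive everywhere.* This is the first step in the proof of [7, Theorem 2.5]. That step uses only the strong separation result [7, Lemma 2.4] and does not require SOS-convexity.

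**Lemma 3.1. (Certificates)** *For each supporting function $a$ there is $\lambda\in\mathbb R^m_+$ such that $L=a\circ\pi+2\epsilon+\sum_i\lambda_ih_i$ is nonnegative on $\mathbb R^s$. For $z\in S$,*
$$L(z)+\sum_i\lambda_i|h_i(z)|=a(\pi z)+2\epsilon\le3. \tag{3.1}$$

*Proof.* We have $-\epsilon\le a\le2+\epsilon$ on $K'$. Apply the quoted result to $a\circ\pi+2\epsilon,h_1,\dots,h_m$. The coefficient of the first function is positive because $S\ne\emptyset$, so we may divide by it. Equation (3.1) follows from $h_i\le0$ on $S$. □

The next lemma is an approximate, nonlinear version of the face-counting argument for linear lifts [1, 5].

**Lemma 3.2. (Two certificates with the same pattern)** *Let $a_1,\dots,a_N$ be supporting functions with $N>2^m$, and put $\kappa=3(m+2)\sqrt\epsilon$. There are $j\ne l$ with the following property. Whenever $a_j$ vanishes at $v,v'\in K$, there is a polynomial $q$ of degree at most $d$ such that*
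$$|q|\le\kappa\text{ on }[0,1],\qquad a_l\big(v+t(v'-v)\big)+q(t)\ge0\text{ for all }t\in\mathbb R. \tag{3.2}$$

*Proof.* Let $\lambda^j$ and $L_j$ be given by Lemma 3.1, and put $M_i=\max_j\lambda_i^j$. By (3.1), $M_i|h_i|\le3$ on $S$. Since $N>2^m$, two indices $j\ne l$ give the same set
$$I=\{i:\lambda_i^j\ge\sqrt\epsilon\,M_i\}=\{i:\lambda_i^l\ge\sqrt\epsilon\,M_i\}.$$
Choose $z,z'\in S$ whose images are within $\epsilon$ of $v,v'$. Put $z_t=z+t(z'-z)$ and $v_t=v+t(v'-v)$.

For $t\in[0,1]$ we have $z_t\in S$ and $\|\pi z_t-v_t\|\le\epsilon$. So (3.1) gives $\sum_i\lambda_i^j|h_i(z_t)|\le3\epsilon$. For $i\in I$ we have $\lambda_i^l\le\lambda_i^j/\sqrt\epsilon$, and for $i\notin I$ we have $\lambda_i^l|h_i(z_t)|\le3\sqrt\epsilon$. Therefore
$$\sum_i\lambda_i^l|h_i(z_t)|\le3(m+1)\sqrt\epsilon .$$
The polynomial $q(t)=L_l(z_t)-a_l(v_t)$ now satisfies (3.2). □

Suppose that $\deg q\le d$ and $|q|\le\kappa$ on $[0,1]$. Chebyshev's inequality [2] gives $|q(t)|\le\kappa|T_d(2t-1)|$ outside this interval, where $T_d$ is the Chebyshev polynomial. In particular,
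$$|q(t)|\le\kappa(6|t|)^d\ \text{ for }|t|\ge1,\qquad |q(t)|\le4\kappa\ \text{ for }-d^{-2}\le t\le1. \tag{3.3}$$

**Theorem 3.3. (Logarithmic lower bounds)**

(a) *Every lift of a polytope of dimension at least two with $N$ facets has size at least $\log_2N-1$, whatever its degree.*

(b) *For each $d$ and all sufficiently small $\epsilon$, some regular polygon $K$ inscribed in the unit circle satisfies $m_d(K,\epsilon)\ge\frac1{6d}\log_2(1/\epsilon)$.*

*Proof.* In the situation of Lemma 3.2, put $b=a_l(v')-a_l(v)$, so that $|b|\le2$. If $b\ne0$, evaluate (3.2) at $t=-3/b$. Since $a_l(v)\le2$, (3.3) gives $1\le\kappa(18/|b|)^d$. Hence
$$|a_l(v')-a_l(v)|\le18\kappa^{1/d}. \tag{3.4}$$

(a) Work in the affine hull, and scale the polytope to diameter $2$. At least $N/2$ of its facets are pairwise nonparallel, and the supporting function of each is nonconstant on each of the others. The polytope is an $\epsilon$-approximation of itself for every $\epsilon$. If $N/2>2^m$, then (3.4) gives a contradiction as $\epsilon\to0$.

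(b) Let $K$ have $N$ edges, where $N$ is the largest odd integer not exceeding $\epsilon^{-1/(5d)}$. The edges have length at least $4/N$, and the sine of the angle between two edge lines is at least $2/N$. If $m<\log_2N$, then (3.4), applied to the endpoints of an edge, gives
$$8\epsilon^{2/(5d)}\le8/N^2\le18\big(3\log_2N+6\big)^{1/d}\epsilon^{1/(2d)} .$$
This is false for small $\epsilon$. So $m\ge\log_2N$, and (b) follows. □

**Corollary 3.4. (Optimal orders)** *For every fixed $d\ge2$, the maximum of $m_d(K,\epsilon)$ over the nonempty compact convex subsets of the unit disc is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$. For every polygon, and every simple three-dimensional polytope, with $N$ facets, the least size of an SOS-convex lift of unrestricted degree is $\Theta(\log N)$.*

*Proof.* Combine Theorems 2.4, 2.6 and 3.3. For a polygon, $\chi\le3$. Two facets of a simple three-dimensional polytope meet only if they share an edge. Their intersection graph is therefore planar, and $\chi\le6$ by Euler's formula. □

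**Remark 3.5.** We do not determine the dependence on $d$ in Corollary 3.4, and we do not claim that Theorem 2.5 is optimal for its class of bodies. We also leave open whether $O(\log N)$ quadratic inequalities describe every $N$-gon exactly.

## 4 Robust Linear Constraints

In this Section, we ask whether a robust constraint can be replaced by a few nominal convex polynomial inequalities. For a compact convex uncertainty set $B\supset\mathbb B$ in $\mathbb R^n$, let
$$R_B=\Big\{(x,t):\max_{y\in B}y^Tx\le t\le1\Big\}.$$
If $Q\subset\mathbb B$ is the polar of $B$, then $R_B$ is the convex hull of the origin and $Q\times\{1\}$. Its diameter is at most $2$, so Section 3 applies.

**Theorem 4.1. (Ellipsoidal uncertainty)** *For $n\ge2$, $d\ge1$ and $0<\epsilon\le1/4$,*
$$m_d(R_{\mathbb B},\epsilon)\ge\min\Big\{\frac{n-1}8\log_2\frac1\epsilon,\ \frac{\epsilon^{-1/4}}{36d^2}-2\Big\}.$$
*Consequently, $m_d(R_{\mathbb B},\epsilon)=\Theta(n\log(1/\epsilon))$ for $\epsilon\le(Cnd^2)^{-5}$, where $C$ and the implied constants are absolute.*

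*Proof.* Let $\beta=\epsilon^{1/8}$. By a volume comparison, the unit ball of $\mathbb R^{n-1}$ contains $N\ge\beta^{1-n}$ points at mutual distances at least $\beta$. Lifting them to a hemisphere gives unit vectors $\theta_1,\dots,\theta_N$ with the same property.

If $N\le2^m$, the first bound holds. Otherwise apply Lemma 3.2 to $a_j(x,t)=(t-\theta_j^Tx)/\sqrt2$, with $v=0$ and $v'=(\theta_j,1)$. Here $a_l(v)=0$ and $a_l(v')\ge\beta^2/3$. Evaluating (3.2) at $-d^{-2}$ and using (3.3), we obtain $\beta^2\le12d^2\kappa$. This is the second bound.

In the stated range of $\epsilon$, the first term is the smaller one. For the upper bound, [1] gives a cone between $\{\|x\|\le t\}$ and $\{\|x\|\le(1+\epsilon)t\}$ with a linear lift of size $O(n\log(1/\epsilon))$. Add the inequality $t\le1$. □

For general uncertainty sets, we linearize the certificates at the apex of the cone.

**Lemma 4.2. (Linearization)** *Let $B\supset\mathbb B$ be a polytope with polar $Q$, and let $0<\epsilon\le1/4$ and $m_d(R_B,\epsilon)\le m$. Put $\delta=30d^2\sqrt\epsilon$. Let $a_e$ be the supporting functions of the facets of $R_B$ through the origin. Then there are vectors $\lambda_e\in[0,2+\delta]^m$ and $u_v\in[0,1]^m$ such that*
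$$|a_e(v,1)-\lambda_e^Tu_v|\le\delta\quad\text{for all }e\text{ and all vertices }v\text{ of }Q. \tag{4.1}$$

*Proof.* Take a lift of size $m$ of an $\epsilon$-approximation, adding trivial inequalities if necessary. Choose $z_0,z_v\in S$ whose images are within $\epsilon$ of $0$ and $(v,1)$. Define
$$u_{v,i}=-h_i(z_0)-\nabla h_i(z_0)^T(z_v-z_0)\ge-h_i(z_v)\ge0 .$$
Take $\lambda_e$ and $L_e$ from Lemma 3.1, and put $p(t)=L_e(z_0+t(z_v-z_0))$. Then
$$a_e(\pi z_v)+2\epsilon-\lambda_e^Tu_v=p(0)+p'(0). \tag{4.2}$$
We have $p\ge0$ on $\mathbb R$. By (3.1), $p(0)\le3\epsilon$ and $p\le3$ on $[0,1]$. So $p\le12$ on $[-d^{-2},1]$, by (3.3).

On an interval of length at least one, Markov's inequality [2] gives $\max|p'|\le2d^2\max|p|$. Applying it twice yields $|p''|\le48d^4$ on $[-d^{-2},1]$. Taylor's formula at $t=\pm\sqrt\epsilon/d^2$ now gives $0\le3\epsilon+tp'(0)+24\epsilon$. Hence $|p'(0)|\le27d^2\sqrt\epsilon$, and (4.1) follows from (4.2).

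Finally, rescale each coordinate of the $u_v$, and inversely of the $\lambda_e$, so that $\max_vu_{v,i}=1$. If $u_{v,i}=0$ for all $v$, set $\lambda_{e,i}=0$ instead. Then (4.1) gives $\lambda_{e,i}\le2+\delta$. □

The rounding argument in part (b) below is that of Rothvoß [9], which was applied to polygons in [4].

**Theorem 4.3. (Two uncertain parameters)**

(a) *If $B\supset\mathbb B$ is a polygon, then every lift of $R_B$, of any degree, has size at least the linear extension complexity of the polar $Q$. In particular, the size is at least $\sqrt{2N}$ if $Q$ is an $N$-gon with algebraically independent vertex coordinates.*

(b) *For each $d$ and all sufficiently small $\epsilon$, there is a polygon $B$ with $\mathbb B\subset B\subset2\mathbb B$ and $m_d(R_B,\epsilon)\ge\epsilon^{-1/11}$.*

*Proof.* (a) Let $\epsilon\to0$ in Lemma 4.2. The factors are bounded, so the slack matrix of $Q$ has nonnegative rank at most $m$. This rank equals the linear extension complexity [12]. The bound for generic polygons is from [4].

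(b) Let $\delta=30d^2\sqrt\epsilon$, and let $N$ be the largest even integer not exceeding $\delta^{-2/5}$. For small $\epsilon$ we have $\delta\le1$ and $N\ge8$. Let $v_1,\dots,v_N$ be equally spaced on the unit circle. For each of the $2^{N/2}$ sets $J\subset\{1,\dots,N\}$ containing all even indices, let $Q_J=\operatorname{conv}\{v_j:j\in J\}$. Its polar $B_J$ lies between $\mathbb B$ and $2\mathbb B$. If $j\notin J$, the edge $e$ joining the neighbours of $v_j$ satisfies
$$a_e(v_j,1)\le-\big(1-\cos(2\pi/N)\big)/\sqrt2\le-5/N^2. \tag{4.3}$$

Let $m=\max_Jm_d(R_{B_J},\epsilon)$, and suppose first that $m+3\le\sqrt N$. Fix $J$ and apply Lemma 4.2. Form the vectors $\xi_e=(\nabla a_e,\lambda_e)\in[-3,3]^{m+3}$. Choose among them a basis of their span with maximal volume. By Cramer's rule, every $\xi_e$ is a combination of this basis with coefficients in $[-1,1]$. Round the entries of the basis vectors to the nearest multiples of $\delta/(m+3)$.

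Call an index $j$ *accepted* if some $u\in[0,1]^m$ satisfies $|\tilde\xi^T(v_j,1,-u)|\le2\delta$ for all the rounded vectors $\tilde\xi$. Rounding changes each such product by at most $\delta$. So every $j\in J$ is accepted, by (4.1). Conversely, if $j$ is accepted, then $|\xi_e^T(v_j,1,-u)|\le3(m+3)\delta$ for all $e$. Since $\lambda_e^Tu\ge0$, it follows that
$$a_e(v_j,1)\ge-3(m+3)\delta\ge-3/N^2 .$$
By (4.3), $j\in J$.

Thus the rounded vectors determine $J$. Padding them with zero vectors to a list of length $m+3$ and counting the possible lists, we obtain
$$2^{N/2}\le\big(8(m+3)/\delta\big)^{(m+3)^2}.$$
Hence $m+3\ge c\,\delta^{-1/5}/\sqrt{\log(1/\delta)}$ for an absolute constant $c>0$. This also holds when $m+3>\sqrt N$. Since $\delta^{-1/5}$ is of order $\epsilon^{-1/10}$ for fixed $d$, the conclusion follows. □

In particular, Theorem 2.4 does not extend to all convex bodies in $\mathbb R^3$, and the word "simple" cannot be removed from Corollary 3.4. Homogenization gives two further separations.

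**Corollary 4.4. (Linear, quadratic and conic constraints)**

(a) *For all sufficiently small $\epsilon$, some polygon $Q\subset\mathbb B$ satisfies $m_1(Q,\epsilon)\ge\epsilon^{-1/11}-2$, whereas $m_2(Q,\epsilon)=O(\log(1/\epsilon))$.*

(b) *For every compact convex $B\supset\mathbb B$ in the plane and $0<\epsilon\le1/2$, some $\epsilon$-approximation of $R_B$ is described, with auxiliary variables and equations, by $O(\log(1/\epsilon))$ second-order cone constraints of unrestricted dimension.*

*Proof.* If $Q'$ is an $\epsilon$-approximation of the polar $Q$ of $B$, then $\{(tx,t):x\in Q',\,0\le t\le1\}$ is an $\epsilon$-approximation of $R_B$. Given a linear lift or a ball lift of $Q'$, we describe this set by multiplying all constant terms and radii by $t$ and adding $0\le t\le1$. The slice $t=0$ projects to the origin because $Q'$ is bounded.

For linear lifts this gives $m_1(R_B,\epsilon)\le m_1(Q,\epsilon)+2$, so (a) follows from Theorems 4.3 and 2.4. For the ball lift of Theorem 2.4, each ball becomes a second-order cone, which proves (b). □

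## 5 Appendix: Proof of Lemma 2.3

Let $t_0$ minimize $g$ on $[-3,3]$. At most $9T$ pairs $(k,t)$ have $|t-t_0|\le4r_k$. By symmetry, it suffices to count the pairs with $t>t_0+4r_k$, and we may assume that there is at least one.

Put $J=[t_0+r_T,3]$. On this interval,
$$\frac{\epsilon r_T}{C_0}\le g'\le C_0,\qquad \frac{\epsilon r_T^2}{2C_0}\le g\le C_0. \tag{5.1}$$
Define $u=g/g'$ and $\varphi_k=r_k^2/(r_k+u)^2$ on $J$.

For a counted pair $(k,t)$, let $s=t+3r_k$. Since $g'(t-3r_k)\ge0$, convexity gives
$$g(s)\le g(t)+3r_kg'(s)<12r_kg'(s).$$
Thus $u(s)<12r_k$, and
$$\frac1{169}\le\varphi_k(s)\le\int_{s-r_k}^s\Big(\frac{\varphi_k}{r_k}+|\varphi_k'|\Big)\le\int_{s-r_k}^s\big(1+2|u'|\big)\frac{r_k}{(r_k+u)^2}.$$
For fixed $k$, the intervals $[s-r_k,s]$ lie in $J$ and have disjoint interiors. Also,
$$\sum_k\frac{r_k}{(r_k+u)^2}\le\sum_{r_k\le u}\frac{r_k}{u^2}+\sum_{r_k>u}\frac1{r_k}\le\frac3u .$$
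Finally, $u'=1-ug''/g'$, so $|u'|/u\le g'/g+g''/g'$. Summing over all counted pairs bounds their number by
$$507\int_J\frac{1+2|u'|}{u}\le507\int_J\Big(3\frac{g'}g+2\frac{g''}{g'}\Big)=507\,\Big[3\log g+2\log g'\Big]_{t_0+r_T}^{3}.$$
By (5.1) and $r_T>\epsilon/4$, this is at most $C\log(1/\epsilon)$. □
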